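# Restoring the Deadly Triad with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning, function approximation, and bootstrapping form the deadly triad, under which value estimates can diverge. Zhang, Yao, and Whiteson (2021) proved that a target network and ridge regularization remove this instability for linear models, and proposed over-parameterized neural networks as the next case. In this paper, we show that this extension fails, and that the regularizer is the cause. We first prove that, on a class of symmetric inputs, stochastic gradient descent with weight decay turns a wide, randomly initialized ReLU network into a linear model. We then construct, for every discount factor, a one-state problem on which the network can represent every action-value function. Without weight decay, $Q$-learning with a target network converges to the optimal values with high probability. With any weight decay between zero and a constant times the reward, its estimate grows to the order of the squared projection radius, however large that radius is. Without projections, it diverges to infinity for admissible learning rates. The same holds for policy evaluation. For discount factors above $4/5$, four actions suffice.

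## 1. Introduction

A reinforcement learning (RL) algorithm faces the deadly triad (Sutton & Barto, 2018, Chapter 11.3) when three things hold together. It is *off-policy*, so its data come from a policy other than the one it evaluates. It uses *function approximation*, so an update at one input moves the estimates at others. And it *bootstraps*, so those estimates enter its later regression targets. Errors can then feed on themselves and grow without bound.

Deep RL commonly counters this with a target network (Mnih et al., 2015), sometimes together with weight decay (Lillicrap et al., 2016). Zhang et al. (2021) justified this pair for linear models. A slow target network reduces the update of the main network to a regression. Weight decay makes it a ridge regression, whose solution is a contraction in the target network once the ridge weight is large enough. Under a fixed behavior policy, the required weight does not depend on the reward. Their paper closes by proposing to bring over-parameterized neural networks into this analysis.

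There is good reason to expect success. Over-parameterized linear models with a target network can converge with no regularizer at all (Che et al., 2024). In this paper, we show that combining the two remedies can nevertheless bring the instability back.

We make two contributions. First, we analyze a wide two-layer ReLU network trained with weight decay on slowly changing targets. We follow it from random initialization, through feature learning, for all time. Every neuron either dies or aligns with one common direction, after which the network is linear in its input (Section 3). Second, we use this collapse to build counterexamples for off-policy policy evaluation and control (Sections 4 & 5). With the same problem, network, initialization, and learning rates, the algorithm converges to the true values without weight decay and diverges with it. The weight decay can be arbitrarily small. To our knowledge, this is the first proof that weight decay can make a convergent neural $Q$-learning algorithm diverge.

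## 2. Background

We write $\|\cdot\|$ for the Euclidean norm, $(s)_+\doteq\max\{s,0\}$, and $\mathbf 1$ for the all-one vector. Functions on a finite set are identified with vectors.

Our examples are episodic MDPs with one nonterminal state, which we drop from the notation. Each action $a$ in a finite set $\mathcal A$ yields the same reward $r>0$. The episode continues if $\chi(a)=1$. If $\chi(a)=0$, it ends and a new one starts. The discount factor is $\gamma\in(0,1)$. The behavior policy is uniform, so the actions $A_t$ are i.i.d. We write $\mathbb E_a$ for the uniform average over $\mathcal A$.

**Networks.** Each action has an input $x(a)\in\mathbb R^K$. A network $w=(z_1,\dots,z_m)$ has neurons $z_j=(v_j,u_j)\in\mathbb R\times\mathbb R^K$ and computes
$$q_w(a)\doteq\sum_{j=1}^m v_j\,(u_j^\top x(a))_+ .$$
The derivative of $(\cdot)_+$ at $0$ is taken to be $0$. A neuron is *active* on $a$ if $u_j^\top x(a)>0$, and *dead* if it is active on no action.

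**Assumption 2.1.** The initial weights are independent. For some $\sigma>0$, $v_{j,0}$ is uniform on $\{\pm\sigma/\sqrt m\}$ and $u_{j,0}$ is uniform on the sphere of radius $\sigma/(2\sqrt m)$.

**The algorithm.** Let $\Gamma_{B_i}$ be the projection onto the centered ball of radius $R_{B_i}$. For linear $q_w$, the two versions of Algorithm 1 are Algorithms 1 and 3 of Zhang et al. (2021), with the usual convention of not bootstrapping at termination.

> **Algorithm 1.** $Q$-evaluation and $Q$-learning with a Target Network
>
> **Input:** $\eta\ge0$, $R_{B_1}>R_{B_2}>0$. Initialize $w_0$ and set $\theta_0\doteq w_0$.
>
> **For** $t=0,1,\dots$
> 1. Sample and execute $A_t$.
> 2. $V_t\doteq\sum_a\pi(a)q_{\theta_t}(a)$ (evaluation) or $V_t\doteq\max_a q_{\theta_t}(a)$ (control).
> 3. $\delta_t\doteq r+\gamma\chi(A_t)V_t-q_{w_t}(A_t)$.
> 4. $w_{t+1}\doteq w_t+\alpha_t\delta_t\nabla q_{w_t}(A_t)-\alpha_t\eta w_t$.
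> 5. $\theta_{t+1}\doteq\Gamma_{B_1}\big(\theta_t+\beta_t(\Gamma_{B_2}(w_t)-\theta_t)\big)$.

We keep the learning rate conditions of that paper.

**Assumption 2.2.** The sequences $\{\alpha_t\}$ and $\{\beta_t\}$ are deterministic, positive, nonincreasing, square summable, and not summable. Moreover, $\sum_t(\beta_t/\alpha_t)^d<\infty$ for some $d>0$.

We call such learning rates *$\epsilon_0$-small* if $\sum_t\alpha_t^2\le\epsilon_0$ and $\sup_t\beta_t/\alpha_t\le\epsilon_0$. Every pair satisfying Assumption 2.2 becomes $\epsilon_0$-small once finitely many initial terms are dropped.

## 3. Analysis of the Main Network

In this section, we leave the target network unspecified and train the main network on general targets $y_t\in\mathbb R^{\mathcal A}$:
$$w_{t+1}=w_t+\alpha_t\big(y_t(A_t)-q_{w_t}(A_t)\big)\nabla q_{w_t}(A_t)-\alpha_t\eta w_t. \tag{1}$$

**Assumption 3.1.** All inner products $x(a)^\top x(a')$ are positive, and a group of orthogonal maps permutes the inputs transitively.

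All inputs then have the same norm $L$. With $\bar x\doteq\mathbb E_a x(a)$ and $\nu\doteq\|\bar x\|$, symmetry gives $x(a)^\top\bar x=\nu^2$ for every $a$.

We compare the network with the linear regression
$$u^*(y)\doteq\arg\min_u\ell_y(u),\qquad \ell_y(u)\doteq\tfrac12\mathbb E_a\big(y(a)-x(a)^\top u\big)^2+\eta\|u\|. \tag{2}$$
The penalty in (2) is not squared. We call $y$ *$\kappa$-regular* if $x(a)^\top u^*(y)\ge\kappa(1+\|y\|_\infty)$ for all $a$. When $u^*(y)\ne0$, let
$$\hat u(y)\doteq u^*(y)/\|u^*(y)\|,\qquad d(y)\doteq(1,\hat u(y))/\sqrt2 .$$
The targets must start near $\mathbf 1$ and move slowly, as measured by a function $\xi$.

**Assumption 3.2.** Each $y_t$ is $\kappa$-regular and is determined by $w_0,A_0,\dots,A_{t-1}$. We have $\|y_0-\mathbf 1\|_\infty\le\|q_{w_0}\|_\infty$. There are deterministic numbers $Y_t\ge\|y_t\|_\infty$ such that
$$\|y_{t+1}-y_t\|_\infty\le\xi(Y_t)\alpha_t,\qquad \sum_t\alpha_t^2/\xi(Y_t)^2\le1 .$$

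**Theorem 1.** (Collapse of the Main Network) *Under Assumptions 2.1, 2.2, & 3.1, fix $\eta\in(0,\nu)$, $\kappa>0$, $p\in(0,1)$, and a sufficiently small $\epsilon>0$. There exist $C_0$, $m_0$ and, for each $m\ge m_0$, a nonincreasing $\xi:[0,\infty)\to(0,1]$, none depending on the targets or learning rates, with the following property.*

*If Assumption 3.2 holds, then with probability at least $1-p$ the iterates of (1) satisfy $\|w_t\|^2\le C_0(1+\|y_t\|_\infty)$ for all $t$. On the same event, there are a time $t_0$ with $\sum_{t<t_0}\alpha_t\le C_0$ and a set $J$ of neurons, whose output weights are positive at all times, such that for all $t\ge t_0$:*

1. *the neurons outside $J$ are dead, and $\sum_{j\notin J}\|z_{j,t}\|^2\le\epsilon^2$;*
2. *each $j\in J$ is active on all actions, and $\big\|z_{j,t}/\|z_{j,t}\|-d(y_t)\big\|\le\epsilon$;*
3. *$|q_{w_t}(a)-x(a)^\top u^*(y_t)|\le\epsilon$ for all $a$.*

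*Moreover, with $\mathbf v_t\doteq(v_{j,t})_{j\in J}$, the unit vector $\mathbf v_t/\|\mathbf v_t\|$ converges.*

The proof is in Section A. Its idea is that weight decay keeps the network below the constant initial target, so all residuals stay positive. Positive residuals kill the neurons with negative output weights and align the living ones. Later targets may call for a nonlinear fit. By then the dead neurons receive no gradient, and the others are far from every kink of the ReLU.

## 4. Application to Off-Policy Policy Evaluation

**The OR problem.** Fix $n\ge2$ and let $\mathcal A\doteq\{1,\dots,n\}^n$. Let $k(a)$ be the number of coordinates of $a$ equal to $1$, and let $\chi(a)\doteq\mathbb I_{k(a)\ge1}$. The input is the one-hot encoding with a bias,
$$x(a)\doteq(1,e_{a_1},\dots,e_{a_n}).$$
The target policy $\pi$ always selects $a^*\doteq(1,\dots,1)$, so $q_\pi=r\mathbf 1+\gamma r\chi/(1-\gamma)$.

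Assumption 3.1 holds, because the values of each coordinate can be permuted. A single neuron computes $(x(a')^\top x(a)-n)_+=\mathbb I_{a=a'}$. Hence every network with $m\ge|\mathcal A|$ can represent all action-value functions.

**Theorem 2.** *Consider Algorithm 1 for evaluation on the OR problem, under Assumption 2.1, with $\eta=0$. For every $p\in(0,1)$ and every sufficiently large $\sigma$, there exist $m_0$ and $\epsilon_0>0$ such that for all $m\ge m_0$, all $R_{B_2}\ge2\sigma$, and all $\epsilon_0$-small learning rates,*
$$\lim_{t\to\infty}q_{w_t}=q_\pi\quad\text{with probability at least }1-p.$$
*The same holds without projections.*

The proof is in Section B.2. With weight decay, Theorem 1 directs us to the linear fit instead. Let
$$P_1\doteq\Pr(k(A_t)=1),\qquad P_2\doteq\Pr(k(A_t)\ge2),\qquad \Lambda_n\doteq P_2+nP_1 .$$
Then $\Lambda_2=5/4$ and $\Lambda_n\ge n/e$.

**Lemma 1.** *For every $V\in\mathbb R$, $\eta>0$, and action $a$,*
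$$\big|x(a)^\top u^*(\mathbf 1+\gamma V\chi)-1-\gamma V\big(P_2+P_1k(a)\big)\big|\le n^{3/2}\eta .$$

The proof is in Section B.1. For $n=2$, the least squares fit of $\chi$ takes the values $1/4,3/4,3/4,5/4$. It overshoots exactly at the action from which the algorithm bootstraps. This overshoot is multiplicative, while the penalty changes the fit by only a bounded amount.

**Theorem 3.** *Consider Algorithm 1 for evaluation on the OR problem, under Assumption 2.1, with*
$$\gamma\Lambda_n>1,\qquad 0<\eta<r\,n^{-3/2}.$$
*There is a constant $c>0$, depending only on $n$, $\gamma$, and $\eta/r$, such that the following hold for every $\sigma>0$, every $p\in(0,1)$, and every sufficiently large $m$.*

*(a) For all $R_{B_1}>R_{B_2}\ge2\sigma$, there exists $\epsilon_0>0$ such that for all $\epsilon_0$-small learning rates,*
$$\liminf_{t\to\infty}q_{w_t}(a^*)\ge cR_{B_2}^2\quad\text{with probability at least }1-p.$$

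*(b) Without projections, for every $\epsilon_0>0$ there exist $\epsilon_0$-small learning rates such that*
$$\lim_{t\to\infty}q_{w_t}(a^*)=\infty\quad\text{with probability at least }1-p.$$

The proof is in Section B.3. For any given $\eta$ in this range, Theorems 2 & 3 can be applied with the same $\sigma$, width, radii, and learning rates. The two runs then differ only in the term $-\alpha_t\eta w_t$.

In the linear theory, the projections are a device for the proof, and the limit does not depend on their radii. Here the estimate is kept finite only by the projections, and larger balls make it worse.

## 5. Application to Off-Policy Control

The policy $\pi$ is optimal in the OR problem, so $q_*=q_\pi$.

**Theorem 4.** *Theorems 2 & 3 also hold for the control version of Algorithm 1.*

Sections B.2 & B.3 treat both versions together. Every $\gamma\in(0,1)$ is covered by taking $n>e/\gamma$. For $\gamma>4/5$ we can take $n=2$, which gives four actions and the range $0<\eta<r/\sqrt8$.

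Theorem 4 separates networks from linear models in two ways.

*First*, no weight decay is large enough for all rewards. For linear features of norm at most $L$, the singular value bound of Zhang et al. (2021) shows that the ridge solution is $\gamma L/(2\sqrt\eta)$-Lipschitz in the target network. Thus $\eta>\gamma^2L^2/4$ gives a contraction for every $r$. For the network, every $\eta>0$ fails once $r>n^{3/2}\eta$.

*Second*, no positive weight decay is small enough to be harmless at all widths. Consider an over-parameterized linear model, whose Gram matrix $G$ on $\mathcal A$ is invertible. Ridge regression maps a target $y$ to $G(G+\eta|\mathcal A|I)^{-1}y$, and this map tends to the identity as $\eta\to0$. Its composition with the Bellman operator is therefore a sup-norm contraction for all small $\eta$. This applies in particular to the linearization of our network at initialization, so a tangent kernel analysis predicts the wrong outcome.

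## 6. Discussion and Related Work

The divergence comes from the solution that gradient training selects. Suppose instead that each regularized regression were solved globally and copied into the target network. The indicator neurons of Section 4 fit any $y$ with $\|w\|^2=O(\|y\|_\infty)$, so the global minimizer has residual $O(\sqrt{\eta\|y\|_\infty})$. The sup-norm error then obeys $E_{k+1}\le\gamma E_k+O(\sqrt{\eta(1+E_k)})$ and stays bounded. Analyses that assume a global regression oracle cannot detect this failure.

Our results have limits. They concern two-layer ReLU networks trained by plain stochastic gradient descent. They use symmetric inputs and an initialization in which output weights dominate hidden weights. The required width and learning rates depend on $\eta$. We make no claim about $\eta\ge rn^{-3/2}$, or about how often this failure occurs in practice.

The closest work in RL is by Manek & Kolter (2022). They give linear examples in which regularized off-policy TD is vacuous, or has unbounded error near particular ridge weights, and they study networks experimentally. Theorems 3 & 4 are proofs for networks, include a target network, and cover an interval of $\eta$ reaching down to zero.

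Other work following Zhang et al. (2021) studies target networks and regularization for linear models (Chen et al., 2023; Che et al., 2024; Lim & Lee, 2025; Yang et al., 2026; Lee, 2026). Mehta & Meyn (2026) give further linear counterexamples. That overshoot in least squares can make value iteration diverge is classical (Gordon, 1995; Tsitsiklis & Van Roy, 1996). The nonlinear counterexample of Tsitsiklis & Van Roy (1997) uses a one-parameter approximator designed to diverge. Positive results for networks keep the weights near initialization (Cai et al., 2019; Xu & Gu, 2020), or combine weight decay with layer normalization (Gallici et al., 2025). Our examples do not contradict them.

The closest work to Theorem 1 is by Boursier & Flammarion (2024). They show that a ReLU network with a *small* initialization can converge to the linear least squares fit of a fixed data set, however wide it is. The alignment of neurons behind this goes back to Maennel et al. (2018), and Min et al. (2024) quantify it for correlated inputs. Theorem 1 allows any initialization scale, including those at which the unregularized algorithm succeeds. It also handles stochastic updates and targets that move forever.

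We borrow several other ideas. Weight decay on two layers acts as an unsquared norm (Neyshabur et al., 2015), and it drives a network out of the kernel regime (Lyu et al., 2024). Our comparison with independent neurons follows the mean-field method (Mei et al., 2018). Theorem 2 uses the standard lazy training argument (Du et al., 2019; Chizat et al., 2019).

## 7. Conclusion

In this paper, we showed that the guarantee for a target network with ridge regularization does not carry over from linear models to wide ReLU networks. Weight decay can remove the nonlinearity that made such a network stable, and the penalty that remains is too weak to stop the resulting divergence. Whether decay toward the initial weights, or the resetting of dead neurons, restores a general guarantee is left for future work.

## References

- Boursier, E. and Flammarion, N. Early alignment in two-layer networks training is a two-edged sword. arXiv preprint, 2024.
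- Cai, Q., Yang, Z., Lee, J. D., and Wang, Z. Neural temporal-difference learning converges to global optima. NeurIPS, 2019.
- Che, F., et al. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. ICML, 2024.
- Chen, Z., Clarke, J.-P., and Maguluri, S. T. Target network and truncation overcome the deadly triad in Q-learning. SIAM J. Math. Data Sci., 2023.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Du, S. S., Zhai, X., Póczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- Gallici, M., et al. Simplifying deep temporal difference learning. ICLR, 2025.
- Gordon, G. J. Stable function approximation in dynamic programming. ICML, 1995.
- Lee, D. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645, 2026.
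- Lillicrap, T. P., et al. Continuous control with deep reinforcement learning. ICLR, 2016.
- Lim, H.-D. and Lee, D. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.
- Lyu, K., et al. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- Maennel, H., Bousquet, O., and Gelly, S. Gradient descent quantizes ReLU network features. arXiv preprint, 2018.
- Manek, G. and Kolter, J. Z. The pitfalls of regularization in off-policy TD learning. NeurIPS, 2022.
- Mehta, P. and Meyn, S. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
- Mei, S., Montanari, A., and Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- Min, H., Mallada, E., and Vidal, R. Early neuron alignment in two-layer ReLU networks with small initialization. ICLR, 2024.
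- Mnih, V., et al. Human-level control through deep reinforcement learning. Nature, 2015.
- Neyshabur, B., Tomioka, R., and Srebro, N. In search of the real inductive bias. ICLR Workshop, 2015.
- Sutton, R. S. and Barto, A. G. *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.
- Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.
- Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.
- Xu, P. and Gu, Q. A finite-time analysis of Q-learning with neural network function approximation. ICML, 2020.
- Yang, H., Lim, H.-D., and Lee, D. Periodic regularized Q-learning. arXiv:2602.03301, 2026.
- Zhang, S., Yao, H., and Whiteson, S. Breaking the deadly triad with a target network. ICML, 2021.

---

## A. Collapse of the Main Network

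Let $\mathcal F_t$ be generated by $w_0,A_0,\dots,A_{t-1}$, and let $\tau_t\doteq\sum_{k<t}\alpha_k$. Let $M(x)$ be the symmetric matrix with $M(x)(v,u)=(u^\top x,vx)$. Its nonzero eigenvalues are $\pm\|x\|$. Define
$$\varphi_a(v,u)\doteq v(u^\top x(a))_+,\qquad G_a(v,u)\doteq\mathbb I_{u^\top x(a)>0}\,M(x(a))(v,u),$$
and $\delta_t(a)\doteq y_t(a)-q_{w_t}(a)$. Then (1) reads
$$z_{j,t+1}=(1-\alpha_t\eta)z_{j,t}+\alpha_t\delta_t(A_t)G_{A_t}(z_{j,t}). \tag{3}$$
We always take $\xi$ small enough that $\alpha_t\eta\le1/2$. A dead neuron then stays dead, and its norm decreases to zero.

Let $J$ be the set of neurons that initially have $v_j>0$ and are not dead. For $Z=(z_j)_{j\in J}$, let $u(Z)\doteq\sum_{j\in J}v_ju_j$ and
$$\mathcal L(Z,y)\doteq\tfrac12\mathbb E_a\big(y(a)-x(a)^\top u(Z)\big)^2+\tfrac\eta2\|Z\|^2-\min_u\ell_y(u).$$
We first show that the network reaches the collapsed state, and then that it stays there.

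### A.1 Reaching the Collapsed State

**Lemma 2.** *For every $h>0$, there exist $C_0$, $m_0$, and $\xi_0>0$ with the following property. If $m\ge m_0$ and Assumption 3.2 holds with $\xi\le\xi_0$, then there is a deterministic $t_0$ with $\tau_{t_0}\le C_0$ such that, with probability at least $1-p/2$:*

- *for $t\le t_0$, we have $\|w_t\|^2\le C_0$ and $v_{j,t}>0$ for all $j\in J$;*
- *at time $t_0$, the neurons outside $J$ are dead and have total norm at most $h$;*
- *at time $t_0$, each neuron in $J$ has direction within $h$ of $d(y_{t_0})$, and $\mathcal L(Z_{t_0},y_{t_0})\le h$.*

*Proof.* **Reference neurons.** Let $\bar G\doteq\mathbb E_aG_a$, and let $\zeta_j(s)=(v(s),u(s))$ solve
$$\zeta_j'=\bar G(\zeta_j),\qquad \zeta_j(0)=\sqrt m\,z_{j,0}/\sigma .$$
The equation is linear on each activation pattern and conserves $v^2-\|u\|^2=3/4$. So $v$ keeps its sign and $|v|\ge\sqrt3/2$. Moreover,
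$$(u^\top x(a))'=v\,\mathbb E_{a'}\big[\mathbb I_{u^\top x(a')>0}\,x(a')^\top x(a)\big].$$
By Assumption 3.1, unless the neuron is dead, each pre-activation $u^\top x(a)$ moves in the direction of the sign of $v$, at a speed bounded below. Each activation therefore switches at most once. The solution is a concatenation of finitely many solutions of linear equations, and is constant once the neuron is dead.

Hence there is a deterministic $s_0$ after which the reference neurons in $J$ are active on all actions and the others are dead. For $j\in J$ and $s\ge s_0$, we have $\zeta_j'=M(\bar x)\zeta_j$. The only positive eigenvalue of $M(\bar x)$ is $\nu$, with unit eigenvector $d_0\doteq(1,\bar x/\nu)/\sqrt2$, and $d_0^\top\zeta_j(s_0)\ge1/2$. Uniformly in the initial value,
$$\zeta_j(s)=e^{\nu(s-s_0)}\big(d_0^\top\zeta_j(s_0)\big)d_0+O(1)\qquad(j\in J). \tag{4}$$

Let $F(s)\doteq\mathbb E\,\varphi_a(\zeta_j(s))$, with the expectation over the initialization. By symmetry, $F$ does not depend on $a$, and $F(0)=0$. Averaging over $a$ gives $F'=\mathbb E\|\bar G(\zeta_j)\|^2\ge0$ almost everywhere. By (4), $F(s)\to\infty$ and $F'(s)/F(s)\to2\nu$.

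**The reference clock.** Define $s(\tau)$ by $s(0)=0$ and
$$s'=\Delta\doteq1-Q,\qquad Q(\tau)\doteq\sigma^2e^{-2\eta\tau}F(s(\tau)).$$
While $\Delta>0$, we have $\Delta'=2\eta Q-\sigma^2e^{-2\eta\tau}F'(s)\Delta$, with $Q\ge0$ and $F'$ locally bounded. So $\Delta$ stays positive. If $s$ were bounded, then $Q\to0$ and $s'\to1$, a contradiction. Thus $s\to\infty$ and
$$(\log Q)'=-2\eta+(2\nu+o(1))(1-Q).$$
It follows that $Q(\tau)\to1-\eta/\nu$.

**Comparison on a finite horizon.** Fix $T>1$ with $s(T-1)\ge s_0$, and let $t_0$ be the first $t$ with $\tau_t\ge T$. In this step, positive constants $c,C$ may depend on $T$, but not on $m$, the learning rates, or the small number $\epsilon_1$ below.

The functions $s\mapsto\varphi_a(\zeta_j(s))$ are i.i.d., and are uniformly bounded and Lipschitz on compact intervals. Take $m$ large and $\xi_0\le\epsilon_1$ small. By the law of large numbers and Doob's inequality, with probability at least $1-p/2$,
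$$\Big|\frac1m\sum_j\varphi_a(\zeta_j(s))-F(s)\Big|\le\epsilon_1,\qquad \Big|\sum_{k<t}\alpha_k\Big(\mathbb I_{A_k=a}-\frac1{|\mathcal A|}\Big)\Big|\le\epsilon_1 \tag{5}$$
for all $a$, $s\le s(T+1)$, and $t\le t_0$. We work on this event. Assumption 3.2 then gives $\|y_t-\mathbf 1\|_\infty\le C\epsilon_1$ for $t\le t_0$.

Let $\rho_t\doteq\prod_{k<t}(1-\alpha_k\eta)=e^{-\eta\tau_t}+O(\epsilon_1)$ and $\tilde z_{j,t}\doteq\sqrt m\,z_{j,t}/(\sigma\rho_t)$. By homogeneity,
$$\tilde z_{j,t+1}=\tilde z_{j,t}+\frac{\alpha_t\delta_t(A_t)}{1-\alpha_t\eta}G_{A_t}(\tilde z_{j,t}),\qquad q_{w_t}(a)=\frac{\sigma^2\rho_t^2}m\sum_j\varphi_a(\tilde z_{j,t}).$$
Write $\zeta_{j,t}\doteq\zeta_j(s(\tau_t))$, and define
$$e_{j,t}\doteq\max_{k\le t}\|\tilde z_{j,k}-\zeta_{j,k}\|,\qquad e_t\doteq\max_je_{j,t}.$$
Let $t_*$ be the first time that $e_t$ exceeds a small constant $\epsilon_2\le1/4$, or $t_0$ if that is earlier. Whenever $t\le t_0$ and $e_t\le\epsilon_2$,
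$$|\delta_t(a)-\Delta(\tau_t)|\le C(e_t+\epsilon_1). \tag{6}$$
Choose $\epsilon_2$ so that, for $\epsilon_1\le\epsilon_2$, this gives $\delta_t(a)\ge c$ for $t<t_*$. The output weight of $\tilde z_{j,t}$ also keeps its sign and has magnitude at least $1/2$. So up to time $t_*$, each pre-activation of $\tilde z_{j,t}$ is monotone, in the same direction as that of $\zeta_{j,t}$.

The active sets of a neuron are therefore nested in time. If it is not dead at any step in $[t,t')$, one action is active throughout. By (5), each of its pre-activations then moves by at least
$$c(\tau_{t'}-\tau_t)-C\epsilon_1. \tag{7}$$
The reference neuron obeys the same bound.

Let $I_{j,a}$ be the set of $t<t_*$ at which exactly one of $\tilde z_{j,t}$ and $\zeta_{j,t}$ is active on $a$. By monotonicity it is an interval. If it is nonempty, let $t_{j,a}$ be its first point. At that time, whichever of the two neurons has not yet switched has a pre-activation of magnitude at most $Le_{j,t_{j,a}}$.

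That neuron is not dead during $I_{j,a}$. If its output weight is negative, it is still active on $a$. If its output weight is positive, its active set only grows, and it was not dead initially, since otherwise neither neuron would move. Thus (7) yields
$$\sum_{k\in I_{j,a}}\alpha_k\le C(e_{j,t_{j,a}}+\epsilon_1). \tag{8}$$

Because each activation switches at most once, both $k\mapsto\delta_k(a)G_a(\tilde z_{j,k})$ on $k<t_*$ and $\tau\mapsto\Delta(\tau)\bar G(\zeta_j(s(\tau)))$ on $[0,T+1]$ have total variation at most $C$. Apply summation by parts with (5) to the first, and a Riemann sum estimate to the second. For $t\le t_*$, this gives
$$\tilde z_{j,t}-\zeta_{j,t}=\sum_{k<t}\alpha_k\mathbb E_a\big[\delta_k(a)G_a(\tilde z_{j,k})-\Delta(\tau_k)G_a(\zeta_{j,k})\big]+O(\epsilon_1).$$
The bracket has norm at most $C$. By (6), its norm is at most $C(e_k+\epsilon_1)$ when $k\notin I_{j,a}$. With $H_t\doteq\epsilon_1+\sum_{k<t}\alpha_ke_k$, (8) gives
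$$e_{j,t}\le CH_t+C\sum_{a:\,t_{j,a}<t}e_{j,t_{j,a}} .$$
Apply this at the at most $|\mathcal A|$ times $t_{j,a}$, in increasing order, and then at $t$. We obtain $e_t\le CH_t$. Gronwall's inequality gives $e_{t_*}\le C\epsilon_1$, which is below $\epsilon_2$ for small $\epsilon_1$. Hence $t_*=t_0$ and $e_{t_0}\le C\epsilon_1$.

**The state at time $t_0$.** The first claim of the lemma follows. A reference neuron outside $J$ is dead for $\tau\ge T-1$. If the actual neuron were not dead at $t_0$, the left side of (8) would be at least $1-\epsilon_1$ for some $a$. This is impossible for small $\epsilon_1$. Dead reference neurons are bounded independently of $T$, so the neurons outside $J$ have total norm $O(\sigma e^{-\eta T})$.

Now take $T$ large and then $\epsilon_1$ small. By (4), the neurons in $J$ have directions arbitrarily close to $d_0$. By (6), $q_{w_{t_0}}$ is arbitrarily close to $(1-\eta/\nu)\mathbf 1$. These two facts force $u(Z_{t_0})$ close to $u_0\doteq(1-\eta/\nu)\bar x/\nu^2$, and $\|Z_{t_0}\|^2/2$ close to $\|u_0\|$, uniformly in $m$.

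The optimality condition of (2) gives $u^*(\mathbf 1)=u_0$, so $d(\mathbf 1)=d_0$. Continuity in $y$ (Lemma 3) completes the proof. ∎

### A.2 Proof of Theorem 1

*Proof.* By Lemma 3, $\|u^*(y)\|=O(\|y\|_\infty)$. So there is a $\kappa'>0$, depending only on $\kappa$ and the inputs, with $\hat u(y)^\top x(a)\ge\kappa'$ for all $\kappa$-regular $y$. The map $d$ is Lipschitz on these targets, since $\|u^*(y)\|\ge\kappa/L$. For small $\epsilon$, any neuron with direction within $\epsilon$ of $d(y)$ satisfies
$$v>0,\qquad u^\top x(a)=(1+O(\epsilon))\,v\,\hat u(y)^\top x(a)>0. \tag{9}$$

Let $g(Z,y)\doteq\mathbb E_a[(y(a)-x(a)^\top u(Z))x(a)]$. Since $\|u(Z)\|\le\|Z\|^2/2$, Lemma 3 gives
$$\mathcal L(Z,y)\ge\tfrac12\mathbb E_a\big(x(a)^\top(u(Z)-u^*(y))\big)^2 .$$
Put $h_1\doteq\epsilon^2/2$. Choose $h_0>0$ so that, for all $\kappa$-regular $y$, the bound $\mathcal L\le h_0$ implies
$$\max_a|x(a)^\top(u(Z)-u^*(y))|\le\epsilon,\qquad \|g-\eta\hat u(y)\|\le\eta h_1/16. \tag{10}$$
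Define
$$U_{0,t}\doteq\mathcal L(Z_t,y_t),\qquad U_{j,t}\doteq1-d(y_t)^\top z_{j,t}/\|z_{j,t}\|\quad(j\in J).$$
Apply Lemma 2 with $h\le\epsilon$ so small that $U_{0,t_0}<h_0/2$ and $U_{j,t_0}<h_1/2$. Its conclusion is an event in $\mathcal F_{t_0}$, on which we now work. Let $\vartheta$ be the first $t\ge t_0$ with $U_{0,t}\ge h_0$, or with $U_{j,t}\ge h_1$ for some $j\in J$.

For $t_0\le t<\vartheta$, claims 1–3 of the theorem hold. By (9), (10), and regularity,
$$q_{w_t}(a)=(1+O(\epsilon))\|\mathbf v_t\|^2\hat u(y_t)^\top x(a),\quad \|\mathbf v_t\|^2=\Theta(1+\|y_t\|_\infty),\quad \|w_t\|^2\le3\|\mathbf v_t\|^2. \tag{11}$$
The implied constants depend only on $\kappa$ and the inputs. At these times, (3) multiplies every neuron in $J$ by the same matrix $I+\alpha_tM_t$, where
$$M_t\doteq\delta_t(A_t)M(x(A_t))-\eta I,\qquad \mathbb E[M_t\mid\mathcal F_t]=M(g(Z_t,y_t))-\eta I .$$
In particular, the expected change of $Z_t$ is $-\alpha_t\nabla_Z\mathcal L$.

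Below, $C(Y)$ denotes a finite nondecreasing function that may depend on $m$. Before time $\vartheta$, every $U$ changes by at most $C(Y_t)\alpha_t$ per step. Recall that $\alpha_t\le\xi(Y_t)$.

**Drift of the loss.** Suppose $\nabla_Z\mathcal L=0$ and $\mathcal L\le h_0$. Then $g^\top u_j=\eta v_j$ and $v_jg=\eta u_j$ for all $j\in J$. By (10) and regularity, $Z\ne0$. Hence $\|g\|=\eta$, the vector $u(Z)$ is a positive multiple of $g$, and $\|u(Z)\|=\|Z\|^2/2$. So $u(Z)$ minimizes $\ell_y$, and $\mathcal L=0$.

Consequently, $\|\nabla_Z\mathcal L\|$ is bounded away from zero on the compact set where $h_0/2\le\mathcal L\le h_0$, $y$ is $\kappa$-regular, and $\|y\|_\infty\le Y$. By Taylor's theorem and Assumption 3.2,
$$\mathbb E[U_{0,t+1}-U_{0,t}\mid\mathcal F_t]\le-\alpha_t\|\nabla_Z\mathcal L\|^2+C(Y_t)\xi(Y_t)\alpha_t .$$
For a small enough function $\xi$, this is nonpositive whenever $U_{0,t}\ge h_0/2$.

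**Drift of the directions.** Let $\zeta\doteq z_{j,t}/\|z_{j,t}\|$, $d\doteq d(y_t)$, and $P\doteq d^\top\zeta$. Up to an error of $C(Y_t)\xi(Y_t)\alpha_t$, the expected change of $P$ is
$$\alpha_t\big(d^\top M(g)\zeta-P\,\zeta^\top M(g)\zeta\big).$$
The only positive eigenvalue of $M(\eta\hat u)$ is $\eta$, with eigenvector $d$. The bracket is therefore at least $\eta P(1-P^2)-2\|g-\eta\hat u\|$. By (10), this is at least $\eta h_1/8$ when $h_1/2\le U_{j,t}<h_1$. So $U_{j,t}$ has nonpositive drift there, for small $\xi$.

Apply Lemma 4 to these at most $m+1$ processes, with $b_t=C(Y_t)\alpha_t$. Assumption 3.2 gives $\sum_tb_t^2\le\sup_Y(C(Y)\xi(Y))^2$. We can thus choose $\xi$ so that $\Pr(\vartheta<\infty)\le p/2$. This proves claims 1–3. The bound on $\|w_t\|$ follows from Lemma 2 and (11), after enlarging $C_0$.

**Convergence of $\mathbf v_t/\|\mathbf v_t\|$.** For $j,k\in J$, let $S_{jk}\doteq z_jz_k^\top-z_kz_j^\top$, and let $W_t^2\doteq\sum_{j,k}\|S_{jk,t}\|_F^2$. One step maps each $S_{jk}$ to $(I+\alpha_tM_t)S_{jk}(I+\alpha_tM_t)$.

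If $S$ is antisymmetric and $\bar M$ is symmetric with two largest eigenvalues $\mu_1,\mu_2$, then diagonalizing $\bar M$ shows
$$\langle S,\bar MS+S\bar M\rangle\le(\mu_1+\mu_2)\|S\|_F^2 .$$
For $\bar M=M(g)-\eta I$, (10) gives $\mu_1+\mu_2\le\|g\|-2\eta\le-\eta/2$. For small $\xi$ and $t_0\le t<\vartheta$, it follows that
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le\big(1-\eta\alpha_t+C(Y_t)\alpha_t^2\big)^{1/2}W_t\le(1-\eta\alpha_t/4)W_t .$$
Hence $\sum_{t_0\le t<\vartheta}\alpha_tW_t<\infty$ almost surely. Also,
$$v_{j,t}v_{k,t+1}-v_{k,t}v_{j,t+1}=\alpha_t\delta_t(A_t)\,(v_{j,t}u_{k,t}-v_{k,t}u_{j,t})^\top x(A_t).$$
So the sine of the angle between $\mathbf v_t$ and $\mathbf v_{t+1}$ is at most
$$\frac{L\alpha_t|\delta_t(A_t)|W_t}{\|\mathbf v_t\|\,\|\mathbf v_{t+1}\|}.$$
For small $\xi$, the angle is acute and $\|\mathbf v_{t+1}\|\ge\|\mathbf v_t\|/2$. By (11), $|\delta_t(A_t)|=O(\|\mathbf v_t\|^2)$. The angles are therefore $O(\alpha_tW_t)$, and are summable on $\{\vartheta=\infty\}$. ∎

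## B. Convergence and Divergence of the Target Network

We may take $r=1$. Indeed, divide $w_t$, $\theta_t$, $\sigma$, and the radii by $\sqrt r$. This gives Algorithm 1 with reward $1$, learning rates $(r\alpha_t,\beta_t)$, and weight decay $\eta/r$.

We use the elementary bounds
$$|q_w(a)|\le\tfrac L2\|w\|^2,\qquad |q_w(a)-q_{w'}(a)|\le L\max\{\|w\|,\|w'\|\}\,\|w-w'\|. \tag{12}$$
In both versions of Algorithm 1, $V_t\ge q_{\theta_t}(a^*)$, and $V_t$ is $1$-Lipschitz in $q_{\theta_t}$ for the sup norm.

### B.1 Proof of Lemma 1

*Proof.* The linear functions of $x(a)$ are the additive functions of $a_1,\dots,a_n$. The least squares fit of $\chi$ is therefore
$$\mathbb E\chi+\sum_i\big(\mathbb E[\chi\mid a_i]-\mathbb E\chi\big)=P_1+P_2+\sum_i(1-\tfrac1n)^{n-1}\big(\mathbb I_{a_i=1}-\tfrac1n\big)=P_2+P_1k(a),$$
where we used $P_1=(1-1/n)^{n-1}$.

Let $\Sigma\doteq\mathbb E_a[x(a)x(a)^\top]$. Optimality in (2) gives $\|\Sigma u^*(y)-\mathbb E_a[y(a)x(a)]\|\le\eta$. So $x(a)^\top u^*(y)$ differs from the least squares fit of $y$ by at most $\eta\|\Sigma^+x(a)\|$, where $\Sigma^+$ is the pseudoinverse.

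The vectors $\bar x$ and $x(a)-\bar x$ are orthogonal eigenvectors of $\Sigma$. Their eigenvalues are $2$ and $1/n$, and their squared norms are $2$ and $n-1$. Hence $\|\Sigma^+x(a)\|^2=1/2+n^2(n-1)\le n^3$. ∎

### B.2 Proof of Theorem 2 and Its Control Version

*Proof.* Here positive constants $c,C$ depend only on $n$ and $\gamma$. Let $\Phi(w)$ be the matrix with rows $\nabla q_w(a)^\top$, and let $\Phi_0\doteq\Phi(w_0)$. For a small $\epsilon\le1/2$, define the convex set
$$\mathcal N\doteq\{w:\|z_j-z_{j,0}\|\le\epsilon\sigma/\sqrt m\ \text{ for all } j\}.$$
Its points have $\|z_j\|\le2\sigma/\sqrt m$, so the projections act as the identity on it.

Theorem 3.1 of Du et al. (2019) states that, for pairwise nonparallel inputs and a standard Gaussian $u$, the matrix with entries
$$x(a)^\top x(a')\,\Pr\big(u^\top x(a)\ge0,\ u^\top x(a')\ge0\big)$$
is positive definite. The hidden weights' contribution to $\Phi_0\Phi_0^\top/\sigma^2$ converges to this matrix as $m\to\infty$. For large $m$, the following therefore hold with probability at least $1-p/2$:

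- $\Phi_0\Phi_0^\top\succeq c\sigma^2I$ and $\|q_{w_0}\|_\infty\le1$;
- at most $C\epsilon m$ neurons have $|u_{j,0}^\top x(a)|\le L\epsilon\sigma/\sqrt m$ for some $a$.

Only these neurons can change activation within $\mathcal N$. So on $\mathcal N$ we have $\|\Phi(w)\|\le C\sigma$ and $\|\Phi(w)-\Phi_0\|\le\bar\epsilon\sigma$, where $\bar\epsilon\doteq C\sqrt\epsilon$. Integrating along segments gives
$$\|q_{w'}-q_w-\Phi_0(w'-w)\|\le\bar\epsilon\sigma\|w'-w\|\qquad(w,w'\in\mathcal N). \tag{13}$$

Let $y_t\doteq\mathbf 1+\gamma V_t\chi$, and define
$$D_t\doteq\|y_t-q_{w_t}\|,\qquad E_t\doteq\|q_{\theta_t}-q_*\|_\infty,\qquad N_t\doteq\sigma\|w_t-\theta_t\| .$$
Then $\|y_t-q_*\|_\infty\le\gamma E_t$. Let $\vartheta$ be the first $t$ with $\sum_{k<t}\alpha_kD_k>\epsilon/(4L)$.

A step from $\mathcal N$ moves each neuron by at most $2L\alpha_tD_t\sigma/\sqrt m$. Also, $D_t\le C(1+\sigma^2)$ when $w_t,\theta_t\in\mathcal N$. For small $\epsilon_0$, induction shows that $w_t,\theta_t\in\mathcal N$ for all $t\le\vartheta$.

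Fix $t<\vartheta$. By (13), $q_{\theta_{t+1}}$ is within $2\bar\epsilon\beta_tN_t$ of $(1-\beta_t)q_{\theta_t}+\beta_tq_{w_t}$. Likewise, $y_t-q_{w_{t+1}}$ is within $C\bar\epsilon\alpha_t\sigma^2D_t$ of
$$y_t-q_{w_t}-\alpha_t\delta_t\Phi_0\Phi_0^\top e_{A_t}.$$
The last vector has conditional mean squared norm at most $(1-c\alpha_t\sigma^2+C\alpha_t^2\sigma^4)D_t^2$. For small $\epsilon$ and $\epsilon_0$, we obtain
$$\begin{aligned}
\mathbb E[D_{t+1}\mid\mathcal F_t]&\le(1-c\alpha_t\sigma^2)D_t+C\beta_t(D_t+E_t+\bar\epsilon N_t),\\
E_{t+1}&\le(1-(1-\gamma)\beta_t)E_t+\beta_tD_t+2\bar\epsilon\beta_tN_t,\\
N_{t+1}&\le(1-\beta_t)N_t+C\alpha_t\sigma^2D_t .
\end{aligned}$$

With these $c$ and $C$, set $K_1\doteq(C+1)/(1-\gamma)$, $K_2\doteq c/(4C)$, and $\Psi_t\doteq D_t+K_1E_t+K_2N_t$. Choose $\epsilon$, independently of $\sigma$, so that $(C+2K_1)\bar\epsilon\le K_2/2$. Choose $\epsilon_0$ so that $(C+K_1)\epsilon_0\le c\sigma^2/4$. Then
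$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\tfrac c2\alpha_t\sigma^2D_t-\beta_tE_t-\tfrac{K_2}2\beta_tN_t .$$
Since $\Psi_0=O(1)$, we get $\mathbb E\sum_{t<\vartheta}\alpha_tD_t=O(\sigma^{-2})$. By Markov's inequality, $\Pr(\vartheta<\infty)\le p/2$ for large $\sigma$.

On $\{\vartheta=\infty\}$, the supermartingale convergence theorem shows that $\Psi_t$ converges and $\sum_t\beta_t\Psi_t<\infty$. Thus $\Psi_t\to0$ and $q_{w_t}\to q_*=q_\pi$. ∎

### B.3 Proof of Theorem 3 and Its Control Version

*Proof.* Let $c_0\doteq1-n^{3/2}\eta>0$ and $V_-\doteq-c_0/(2\Lambda_n)$. Note that $\eta<\nu=\sqrt2$. By Lemma 1, the target $\mathbf 1+\gamma V\chi$ is $\kappa$-regular for every $V\ge V_-$, with $\kappa\doteq\min\{c_0/4,P_2\}$.

Take $\epsilon$ small in terms of $n,\gamma,\eta,\sigma$. Let $C_0$, $m_0$, and $\xi$ be given by Theorem 1 with failure probability $p/2$.

**An auxiliary process.** Let $R_t\ge2\sigma$ be a deterministic nondecreasing sequence with limit $R_\infty\le\infty$. Run (1) with $\theta_0=w_0$ and
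$$y_t=\mathbf 1+\gamma\max\{V_t,V_-\}\chi,\qquad \theta_{t+1}=(1-\beta_t)\theta_t+\beta_t\lambda_tw_t,\qquad \lambda_t\doteq\min\{1,R_t/\|w_t\|\}.$$
Put $Y_t\doteq1+LR_t^2$. Suppose that the learning rates satisfy $\beta_t\le1$ and
$$2LR_t^2\beta_t\le\xi(Y_t)\alpha_t,\qquad 2R_t\beta_t\le\epsilon\alpha_t/C_0,\qquad \sum_t\alpha_t^2/\xi(Y_t)^2\le1. \tag{14}$$
Both $\theta_t$ and $\theta_{t+1}$ have norm at most $R_t$, so (12) verifies Assumption 3.2. For large $m$, with probability at least $1-p$, the conclusions of Theorem 1 hold and $\|q_{w_0}\|_\infty\le\epsilon$. We work on this event.

**The truncation at $V_-$ is never used.** By (14), $\|\theta_t-w_0\|\le\epsilon$ for $t\le t_0$. For $t\ge t_0$, write
$$\theta_t=\omega\theta_{t_0}+\sum_{k=t_0}^{t-1}\omega_kw_k,$$
with nonnegative coefficients summing to at most one. Let $\theta'$ be the same expression with the neurons in $J$ set to zero in each $w_k$. Then $\|\theta'-\omega w_0\|\le2\epsilon$, and $\theta'$ has nonnegative output weights on $J$.

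Passing from $\theta'$ to $\theta_t$ only increases the output weights and pre-activations of neurons in $J$. So $q_{\theta_t}\ge q_{\theta'}$. Since $q_{\omega w_0}=\omega^2q_{w_0}$, (12) gives, for all $t\ge0$,
$$V_t\ge-\epsilon-4L(\sigma+\epsilon)\epsilon>V_- .$$

**Averaging preserves the estimate.** Let
$$b_t\doteq\hat u(y_t)^\top x(a^*)\ge\kappa',\qquad o_t\doteq\lambda_t\|\mathbf v_t\| .$$
By (11), $o_t$ is bounded away from zero for $t\ge t_0$. Let $(s_j)_{j\in J}$ be the limit of $\mathbf v_t/\|\mathbf v_t\|$. If $s_j>0$, then (9) shows that for all large $t$,
$$\lambda_tv_{j,t}\ge(1-\epsilon)s_jo_t,\qquad \lambda_tu_{j,t}^\top x(a^*)\ge(1-O(\epsilon))s_jo_tb_t .$$

The target network is a weighted average of $w_0$ and the vectors $\lambda_kw_k$. Call the weights of the latter $\omega_{t,k}$. Since $\sum_t\beta_t=\infty$, the weight of any finite initial segment tends to zero. For large $t$, the contribution of neuron $j$ to $q_{\theta_t}(a^*)$ is therefore at least
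$$(1-O(\epsilon))s_j^2\Big(\sum_k\omega_{t,k}o_k\Big)\Big(\sum_k\omega_{t,k}o_kb_k\Big)\ge(1-O(\epsilon))s_j^2\Big(\sum_k\omega_{t,k}o_k\sqrt{b_k}\Big)^2,$$
by the Cauchy–Schwarz inequality. Neurons in $J$ with $s_j=0$ contribute nonnegatively. The contribution of neurons outside $J$ tends to zero. As $\sum_js_j^2=1$,
$$V_\infty\doteq\liminf_tV_t\ge(1-O(\epsilon))\liminf_to_t^2b_t. \tag{15}$$

**Growth.** For $t\ge t_0$, Lemma 1 and claim 3 of Theorem 1 give
$$q_{w_t}(a^*)\ge c_0-\epsilon+\gamma\Lambda_nV_t\ge c_0/2-\epsilon>0. \tag{16}$$
If $\lambda_t=1$, then (11) gives $o_t^2b_t\ge(1-O(\epsilon))q_{w_t}(a^*)$. If $\lambda_t<1$, it gives $o_t^2b_t\ge\kappa'R_t^2/3$. By (15), $V_\infty>0$ and
$$V_\infty\ge(1-O(\epsilon))\min\big\{c_0-\epsilon+\gamma\Lambda_nV_\infty,\ \kappa'R_\infty^2/3\big\}.$$
For small $\epsilon$, we have $(1-O(\epsilon))\gamma\Lambda_n\ge1$. The first term then cannot be the minimum if $V_\infty$ is finite. Hence $V_\infty\ge\kappa'R_\infty^2/4$, and (16) gives
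$$\liminf_tq_{w_t}(a^*)\ge\kappa'R_\infty^2/4. \tag{17}$$

**Part (a).** Take $R_t\equiv R_{B_2}$. Then (14) holds for all $\epsilon_0$-small learning rates once $\epsilon_0$ is small. The projection $\Gamma_{B_1}$ is never active, and the truncation is never used. So the auxiliary process coincides with Algorithm 1, and (17) is the claim with $c=\kappa'/4$.

**Part (b).** By Theorem 1 and (12), $\|w_t\|\le C_1(1+\|\theta_t\|)$, for a constant $C_1\ge1$ independent of $\{R_t\}$ and of the learning rates. Therefore
$$1+\|\theta_{t+1}\|\le(1+C_1\beta_t)(1+\|\theta_t\|).$$
Take $R_t\doteq C_1(1+2\sigma)\exp\big(C_1\sum_{k<t}\beta_k\big)$. Then $\lambda_t=1$ for all $t$, so the auxiliary process coincides with Algorithm 1 without projections. Since $R_\infty=\infty$, (17) is the claim.

It remains to exhibit learning rates satisfying (14). For increasing integers $l_1<l_2<\cdots$, let the $i$-th block consist of $l_i^3$ steps with $\alpha_t=l_i^{-2}$ and $\beta_t=l_i^{-3}$. Each block contributes $1$ to $\sum_t\beta_t$. So on block $i$, both $R_t$ and $Y_t$ have upper bounds that do not depend on the integers chosen. On that block,
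$$\beta_t/\alpha_t=1/l_i,\qquad \sum\alpha_t^2=1/l_i,\qquad \sum(\beta_t/\alpha_t)^4=1/l_i .$$
If the $l_i$ are large enough and grow fast enough, these learning rates satisfy (14) and Assumption 2.2, and are $\epsilon_0$-small. ∎

## C. Technical Lemmas

**Lemma 3.** *For $\eta>0$, the minimizer $u^*(y)$ is unique, $u^*(0)=0$, and $u^*$ is Lipschitz with a constant depending only on the inputs. For all $u$,*
$$\ell_y(u)-\ell_y(u^*(y))\ge\tfrac12\mathbb E_a\big(x(a)^\top(u-u^*(y))\big)^2 .$$
*A nonzero $u$ is the minimizer if and only if $\mathbb E_a[(y(a)-x(a)^\top u)x(a)]=\eta u/\|u\|$.*

*Proof.* A component orthogonal to the inputs only increases the penalty, and $\ell_y$ is strongly convex on their span. This gives existence and uniqueness, and clearly $u^*(0)=0$. The last claim is the first-order condition. The inequality follows by expanding the quadratic term at $u^*(y)$ and using the subgradient inequality for the norm.

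Adding this inequality for two targets $y$ and $y'$, with $\Delta u\doteq u^*(y)-u^*(y')$, gives
$$\mathbb E_a(x(a)^\top\Delta u)^2\le\mathbb E_a\big[(y(a)-y'(a))\,x(a)^\top\Delta u\big].$$
Since $\Delta u$ lies in the span of the inputs, Lipschitz continuity follows. ∎

**Lemma 4.** *Let $\{U_t\}_{t\ge t_0}$ be adapted with $U_{t_0}<h/2$, let $\vartheta$ be a stopping time, and let $\{b_t\}$ be deterministic. Suppose that for $t_0\le t<\vartheta$ we have $|U_{t+1}-U_t|\le b_t$, and that $\mathbb E[U_{t+1}-U_t\mid\mathcal F_t]\le0$ at such times whenever $U_t\ge h/2$. Then*
$$\Pr(U_t\ge h\text{ for some finite }t\le\vartheta)\le64\sum_tb_t^2/h^2 .$$

*Proof.* We may assume that $b_t\le h/8$ for all $t$, since otherwise the bound exceeds one. Suppose $U_t\ge h$ for some $t\le\vartheta$. Let $k<t$ be the last earlier time with $U_k<h/2$. Then $U_{k+1}<3h/4$, and the drift is nonpositive at the steps $k+1,\dots,t-1$.

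The martingale part of the stopped process thus increases by at least $h/4$, so its absolute value reaches $h/8$ at some time. Its variance is at most $\sum_tb_t^2$, and Doob's inequality gives the bound. ∎
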